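# Keeping the Control Plane Informed of a Cache: What Is the Exact Minimum Update Rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A content resolution system relies on update packets to learn which items each cache holds. Azimdoost, Westphal and Sadjadpour gave a formula for the update rate needed to meet given false negative and false positive tolerances. Their formula describes one family of protocols, and it can exceed the true minimum by an arbitrarily large factor.

We determine the minimum when updates are instantaneous and each concerns one item at one cache. For Poisson requests and the characteristic-time model of an LRU cache, we find the exact rate over all causal protocols, for every hit probability and every pair of tolerances. The controller may use timers and may draw conclusions from silence. The optimum is attained by time sharing among exact reporting, two kinds of leases and constant views. For a controller that only holds its last update and a sender that sees only the binary state, we also find the exact rate for every alternating renewal process with finite means.

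## I. Introduction

To direct a request to a nearby copy, the control plane of a network must know where the copies are. Caches insert and evict items all the time, so this knowledge has to be refreshed by a stream of updates. The stream can be thinned if some errors are tolerated. The question is *how far?*

Azimdoost, Westphal and Sadjadpour [1] made this question precise. Let an item be requested at rate $\lambda$ at a cache that holds it with probability $\rho$. Let $\epsilon_1$ and $\epsilon_2$ be the tolerated probabilities of a false negative and a false positive. Write

$$\nu=\lambda(1-\rho),\qquad \alpha=\frac{\epsilon_1}{\rho},\qquad \beta=\frac{\epsilon_2}{1-\rho},\qquad J=[1-\alpha-\beta]^+ .$$

For $J>0$, Theorem 1 of [1] gives the minimum update rate per cache as

$$\nu\Big(2-\frac{\alpha}{1-\beta}-\frac{\beta}{1-\alpha}\Big)=\nu J\Big(\frac1{1-\alpha}+\frac1{1-\beta}\Big).\tag{1}$$

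The proof considers a cache that reports each change with a fixed probability. A cache has other options. It can delay a report, or announce how long an item will stay, and the controller can act on the absence of a packet. A lower bound on the control traffic has to cover all of these.

This paper makes the following contributions.

- For a controller that holds its last update and a sender that sees only the binary state, we find the exact minimum rate for arbitrary up and down time distributions with finite means (Lemma 1).
- For Poisson requests and the characteristic-time model of LRU, we find the exact minimum rate over all causal senders and controllers (Theorem 1). This is the main result. The rate lies between $\nu J$ and $2\nu J$, and it can be below (1) even when no error is tolerated.
- We transfer Theorem 1 to a finite LRU cache with an explicit error term. We also find the packet price below which an otherwise unlisted item is worth reporting.

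As in [1], we count packets, each packet concerns one item at one cache, and delivery is immediate and reliable.

Section II reviews earlier work. Section III sets up the model, and Section IV solves it for caches. Section V turns to costs, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

The study of protocol overhead as a rate-distortion problem goes back to Gallager [2]. The closest work to ours is [1], from which we take the problem and the distortion measures. Cache summaries and the errors caused by their staleness are studied in [3], [4]. We describe LRU by the characteristic-time model of Che et al. [5], whose accuracy for large caches is explained in [6].

In remote estimation, jointly optimal senders and estimators are known for Markov sources with symmetric, unimodal innovations [7], [8]. Without symmetry, silence carries information, and the joint design can have many local optima [9]. For finite-state Markov sources, [10] studies missed and false alarms, and [11] optimizes several families of sampling rules with an estimator that holds the last sample. Estimators that change between updates are considered in [12] for a monitor that queries the source. Semi-Markov sources are treated numerically in [13]. The presence of an item in an LRU cache is neither symmetric nor Markov, and we know of no earlier exact solution for it.

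Several of our tools are classical. Leases are due to Gray and Cheriton [14], and signaling with and without timeouts is compared in [15]. Waiting before reporting a change is common in alarm design [16]. The curve in Lemma 1 comes from the total time on test transform [17]. The converse of Theorem 1 is a potential argument of the kind used in average-cost dynamic programming [18]. Its new ingredient is a potential that applies to every timetable the controller might follow.

## III. Update Overhead Model

Let $S_t\in\{0,1\}$ be the state in the forwarding plane and $\hat S_t$ the controller's view of it. Let $\mathcal F_t$ be the sender's information at time $t$. Any random seeds used by either side are independent of the state process and belong to $\mathcal F_0$.

A *protocol* sends packets at stopping times $0\le\sigma_1\le\sigma_2\le\cdots$, finitely many in bounded time. Put $\sigma_0=0$. For each $n\ge0$ there is a *schedule*, a measurable function $g_n:[\sigma_n,\infty)\to\{0,1\}$ determined by $\mathcal F_{\sigma_n}$. The view is

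$$\hat S_t=g_n(t)\qquad\text{for }\sigma_n\le t<\sigma_{n+1}.$$

This covers every controller whose view depends on the clock, the seeds, and the times and contents of these packets. Indeed, $g_n$ is what the controller would display if no further packet arrived. Packet contents are unrestricted. A protocol is *passive* if every schedule is constant.

Let $A(H)$ be the number of packets in $[0,H]$. The rate and the distortions are

$$R=\limsup_{H\to\infty}\frac{E A(H)}H,\qquad D_1=\limsup_{H\to\infty}\frac1H\int_0^H\Pr(S_t=1,\hat S_t=0)\,dt,$$

and $D_2$, which is defined like $D_1$ with the event $\{S_t=0,\hat S_t=1\}$. We require $D_1\le\epsilon_1$ and $D_2\le\epsilon_2$.

The basic protocols constructed below are regenerative, so their averages exist as limits. Running them in long consecutive blocks, with one extra packet per block, achieves any convex combination of their triples $(D_1,D_2,R)$. Changing the combination slowly achieves any limit of such triples. We call both operations *time sharing*.

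Suppose first that $S$ alternates between up periods distributed as $Z$ and down periods distributed as $Y$. All periods are positive and independent, with finite means $\tau$ and $\theta$ respectively. Here $\nu=1/(\tau+\theta)$ and $\rho=\nu\tau$. Let $\Phi_Z:[0,1]\to[0,\tau]$ be the lower boundary of the closed convex hull of the points

$$\big(\Pr(Z\le t),\ E\min(Z,t)\big),\qquad 0\le t\le\infty.\tag{2}$$

It is continuous and convex, with $\Phi_Z(0)=0$ and $\Phi_Z(1)=\tau$. Define $\Phi_Y$ in the same way.

**Lemma 1.** *If the sender observes only $S$ and the seeds, the minimum rate of a passive protocol is $2\nu r^*$. Here $r^*$ is the least $r\ge0$ for which there are $m_1,m_2\ge0$ with $m_1+m_2+r=1$ and*

$$\nu(m_1+r)\,\Phi_Z\Big(\frac{m_1}{m_1+r}\Big)\le\epsilon_1,\qquad \nu(m_2+r)\,\Phi_Y\Big(\frac{m_2}{m_2+r}\Big)\le\epsilon_2,\tag{3}$$

*where $0\cdot\Phi(0/0)=0$. This rate is at most $2\nu J$. It equals $2\nu J$ if the mean residual lives of $Z$ and $Y$ never exceed $\tau$ and $\theta$, respectively.*

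Thus $2\nu J$ is the worst passive rate among all distributions with the given means. When $J>0$, expression (1) is strictly larger unless $\epsilon_1=\epsilon_2=0$, and its ratio to $2\nu J$ is unbounded as $\alpha\to1$.

## IV. Locating Content in a Network of LRU Caches

### A. Cache-Controller Interaction

Consider $N_c$ statistically identical caches that report to a Content Resolution System (CRS). The CRS has one entry for each item and cache, and a packet rewrites the schedule of one entry. The tolerances apply to each entry. We fix an item $i$ and omit its index.

At each cache, requests for the item form a stationary Poisson process of rate $\lambda$. The sender sees these requests. It may have any further information, provided that the requests after time $t$ are independent of $\mathcal F_t$.

In the characteristic-time model, the item is present when it has been requested during the last $T$ time units. Let $X_t\in[0,T]$ be the time left until eviction if no request arrives, so that $S_t=1\{X_t>0\}$. Table I collects the notation.

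| Symbol | Meaning |
|---|---|
| $\ell=\lambda T$ | normalized characteristic time |
| $\rho=1-e^{-\ell}$ | probability that the item is present |
| $\nu=\lambda(1-\rho)$ | insertion rate |
| $\tau=\rho/\nu$ | mean stay in the cache |

*Table I. Parameters of one item at one cache.*

For $0<c\le\rho$, let $f$ be the continuous solution of

$$f(x)=\min\Big\{1-e^{-x},\ c-\int_x^{\ell}e^{-s}f(\ell-s)\,ds\Big\},\qquad 0\le x\le \ell.\tag{4}$$

The right side is a contraction with constant $\rho$ in the supremum norm, and it preserves the bounds $0\le f\le c$. So $f$ exists, is unique, obeys these bounds and depends continuously on $c$. Define

$$\kappa(c)=c-\int_0^\ell e^{-s}f(\ell-s)\,ds,\qquad \mu(c)=c+(1-c)\ln(1-c),$$

$$K(c)=\max\{c/2,\ \kappa(c),\ \mu(c)\}.$$

These functions are continuous, and $(1-\rho)c\le\kappa(c)\le K(c)\le c$. The Appendix shows that the two terms in (4) are equal at exactly one point $h\in(0,\ell]$.

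Each term of $K$ belongs to a protocol.

1. *Exact reporting.* Every insertion and every eviction is reported.
2. *Positive leases.* The default view is 0. Whenever no lease is running and $X_t\ge h/\lambda$, the cache sends a packet that sets the view to 1 for the next $X_t$ time units.
3. *Negative leases.* The default view is 1. Whenever no lease is running and the item is absent, the cache sends a packet that sets the view to 0 for $d/\lambda$ time units, where $d=-\ln(1-c)$.

For any protocol, put

$$M(c)=c(1-\rho-D_2)-(1-c)D_1 .$$

When the averages exist, $M(c)$ is the time average of $(1-\hat S_t)(c-S_t)$. In general it is at most the lower limit of the expected time average.

**Lemma 2.** *The three protocols have $D_2=0$ and $\lambda M(c)=kR$, with $k=c/2$, $k=\kappa(c)$ and $k=\mu(c)$, respectively.*

**Lemma 3.** *Let $k$ be $\kappa(c)$ or $\mu(c)$. If $k\ge c/2$, then every protocol satisfies $\lambda M(c)\le kR$.*

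**Theorem 1.** *In the characteristic-time model with Poisson requests, let $0<\rho<1$ and $\epsilon_1,\epsilon_2\ge0$. The minimum total update rate for item $i$, over all protocols, is $N_cR^*(\epsilon_1,\epsilon_2)$, where*

$$R^*(\epsilon_1,\epsilon_2)=\lambda\sup_{0<c\le\rho}\frac{\big[c(1-\rho-\epsilon_2)-(1-c)\epsilon_1\big]^+}{K(c)}.\tag{5}$$

*It is attained by time sharing among the three protocols and the two constant views.*

*Proof.* Rates add over entries, so it suffices to treat one cache. Choose the time unit so that $\lambda=1$.

For the lower bound, we show that $M(c)\le K(c)R$ for every protocol and every $c$. If $\max\{\kappa(c),\mu(c)\}\ge c/2$, this is Lemma 3. Suppose otherwise. At $c=\rho$, the function $f(x)=1-e^{-x}$ solves (4), so

$$\kappa(\rho)=\ell e^{-\ell},\qquad \mu(\rho)=\rho-\ell e^{-\ell}.\tag{6}$$

The larger of these is at least $\rho/2$. By continuity, there is $c_1\in(c,\rho]$ with $\max\{\kappa(c_1),\mu(c_1)\}=c_1/2$. The function $M$ is affine and $M(0)=-D_1\le0$. Lemma 3 at $c_1$ therefore gives

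$$M(c)\le \frac{c}{c_1}M(c_1)\le \frac c2R=K(c)R.$$

For attainability, take the closed convex hull of the pairs $(D_1,R)$ of the constant view 0 and of the three protocols, over all $c$. All of these have $D_2=0$. Let $R_0(\epsilon)$ be the least rate in the hull subject to $D_1\le\epsilon$. This function is finite, convex and lower semicontinuous, and it vanishes for $\epsilon\ge\rho$. By the lower bound, it lies above each line

$$L_c(\epsilon)=\frac{c(1-\rho)-(1-c)\epsilon}{K(c)}.$$

By Lemma 2, it touches each of these lines.

Fix $0<\epsilon<\rho$ and a supporting line of $R_0$ at $\epsilon$. Its slope is at most

$$-\frac{R_0(\epsilon)}{\rho-\epsilon}\le-\frac{L_\rho(\epsilon)}{\rho-\epsilon}=-\frac{1-\rho}{K(\rho)},$$

which is the slope of $L_\rho$. The slope of $L_c$ is continuous in $c$ and tends to $-\infty$ as $c\to0$. Hence some $L_c$ is parallel to the chosen line. Parallel supporting lines coincide, so $R_0(\epsilon)=\sup_cL_c(\epsilon)$. Lower semicontinuity extends this to $\epsilon=0$. Thus $R_0(\epsilon)=\sup_c[L_c(\epsilon)]^+$ for all $\epsilon\ge0$.

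If $\beta\ge1$, the constant view 1 meets both tolerances. Otherwise use that view for a fraction $\beta$ of the time, which gives $D_2=\epsilon_2$. In the remaining time, use the scheme above with tolerance $\epsilon_1/(1-\beta)$. The rate is $(1-\beta)R_0(\epsilon_1/(1-\beta))$, which equals (5). ∎

The theorem also bounds the rate of a finite LRU cache. Let the cache hold $L$ items from a larger catalog, with independent stationary Poisson requests that the sender observes. Let $C$ be the length of the shortest window ending now in which $L$ distinct items other than $i$ were requested. The hit probability of item $i$ is $\rho=1-Ee^{-\lambda C}$. Put

$$\eta=\tfrac12E\big|e^{-\lambda C}-(1-\rho)\big|.$$

**Corollary 1.** *The infimum of the update rates for item $i$ at this cache is at least $R^*(\epsilon_1+\eta,\epsilon_2+\eta)$. If $\epsilon_1,\epsilon_2\ge\eta$, it is at most $R^*(\epsilon_1-\eta,\epsilon_2-\eta)$.*

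*Proof.* Run the characteristic-time model with the same $\rho$ on the same requests. The time since the last request for $i$ is exponential and independent of $C$. The two ways in which the states can disagree therefore have probabilities $E[e^{-\lambda T}-e^{-\lambda C}]^+$ and $E[e^{-\lambda C}-e^{-\lambda T}]^+$. Both equal $\eta$. So replacing one state by the other changes each distortion of any view by at most $\eta$. Apply Theorem 1. ∎

The error $\eta$ tends to zero when $C/EC\to1$ in probability, which is the regime described in [6].

### B. Evaluation of the Minimum Rate

*General bounds.* Taking $c=\rho$ in (5) and using (6) gives a lower bound. For an upper bound, the numerator of (5) divided by $c$ is nondecreasing in $c$, and $c/K(c)\le\min\{2,1/(1-\rho)\}$. Hence

$$\nu J\le\frac{\rho J}{\max\{T,\tau-T\}}\le R^*\le\min\Big\{2,\frac1{1-\rho}\Big\}\,\nu J.\tag{7}$$

Down periods are exponential, and the remaining stay of an item is stochastically longest just after a request. So the passive rate of Lemma 1 is $2\nu J$ here. By (7), no protocol improves on it by more than a factor of two. That factor is approached for unpopular items, as $\rho\to0$.

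*Which leases are needed.* We have $\mu(c)\ge c/2$ exactly when $e^d\ge1+2d$, that is, when $c\ge\rho_*\approx0.715$. Negative leases are therefore unnecessary for $\rho\le\rho_*$. For $\rho\ge\rho_*$, the proof of Theorem 1 works with $\max\{c/2,\mu(c)\}$ in place of $K(c)$, on taking $c_1=\rho_*$. Positive leases are then unnecessary.

*The linear range.* At $c=\rho$, positive leases last $T$ and are separated by exponential waits, so their rate is $\lambda/(1+\ell)$. Negative leases use on average $1/\rho$ packets per down period, so their rate is $1/\tau$. Let $R_1$ be the first rate if $\rho\le\rho_*$ and the second otherwise. Time sharing with the constant views gives

$$R^*=\frac{\rho J}{\max\{T,\tau-T\}}\quad\text{whenever the right side is at most }(1-\beta)R_1.\tag{8}$$

*Zero distortion.* Let $F$ solve $F(x)=1+\int_0^xe^{-s}F(\ell-s)\,ds$ on $[0,\ell]$. The right side is a monotone contraction. The function $f/\kappa(c)$ satisfies this equation for $x\ge h$, and satisfies it with "$\le$" everywhere. Hence $f/\kappa(c)\le F\le1/(1-\rho)$, and the gap $F-f/\kappa(c)$ is at most $h/(1-\rho)^2$ on $[h,\ell]$.

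As $c\to0$ we have $h\to0$, because $1-e^{-h}=f(h)\le c$. Also $\mu(c)/c\to0$. Since $f(\ell)=c$, formula (5) becomes

$$R^*(0,0)=\nu\min\{2,F(\ell)\}.\tag{9}$$

Differentiation gives $F''+F'+(1-\rho)F=0$, with $F(0)=1$ and $F'(0)=F(\ell)$. For $\rho<3/4$ and $\omega=\sqrt{3/4-\rho}$, this yields

$$F(\ell)=\frac{\omega\cos\omega\ell+\frac12\sin\omega\ell}{\omega(1-\rho)^{-1/2}-\sin\omega\ell}.$$

Numerically, $F(\ell)<2$ for $\rho$ below about $0.59$. Table II evaluates (8) and (9).

| Tolerances | Formula (1) | Passive | $\rho=0.01$ | $\rho=0.1$ | $\rho=0.3$ | $\rho=0.5$ | $\rho=0.9$ |
|---|---|---|---|---|---|---|---|
| $\alpha=\beta=0$ | 2 | 2 | 1.010 | 1.106 | 1.364 | 1.742 | 2 |
| $\alpha=\frac12,\ \beta=0$ | 1.5 | 1 | 0.503 | 0.527 | 0.601 | 0.721 | 0.672 |

*Table II. Updates per insertion. The last five columns give $R^*/\nu$.*

## V. Application to Reporting Costs

The update rate is one term in the total cost studied in [1]. We use it to decide whether an item should be reported at all. Let a packet cost $\xi$, and let false negatives and false positives cost $\xi_1$ and $\xi_2$ per unit time. All three costs are positive. An entry then costs $\xi R+\xi_1D_1+\xi_2D_2$ per unit time.

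**Corollary 2.** *In the model of Theorem 1, suppose that $\xi_1\rho\le\xi_2(1-\rho)$, so that 0 is the cheaper constant view. Some protocol costs strictly less than this view if and only if*

$$\xi<\xi_1\max\{T,\tau-T\}.$$

*Proof.* Compute $\alpha$, $\beta$ and $J$ from the distortions of the protocol. Its cost minus $\xi_1\rho$ is

$$\xi R-\xi_1\rho(1-\alpha-\beta)+\beta\big(\xi_2(1-\rho)-\xi_1\rho\big)\ \ge\ \rho J\Big(\frac{\xi}{\max\{T,\tau-T\}}-\xi_1\Big),$$

by (7). The better lease protocol at $c=\rho$ has $\beta=0$ and $J>0$, and it gives equality. ∎

With the passive rate $2\nu J$, the same calculation gives the threshold $\xi_1\tau/2$. For unpopular items $\tau/T$ is close to 1, so leases almost double the packet price at which reporting pays.

## VI. Conclusion and Future Work

We found the minimum update rate of a characteristic-time LRU cache under Poisson requests, over all causal protocols that update one entry per packet. We also found the minimum passive rate for general alternating renewal states.

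Three questions remain open. The first is the optimum over all protocols when requests are not Poisson. The second is the effect of delay and loss. The third is the minimum number of bits when one message may describe many items, which a count of packets per entry does not determine.

## Appendix

### Proof of Lemma 1

The initial period does not affect long-run averages, so let an up period start at time 0.

*Lower bound.* Given a passive protocol, define a second view $\tilde S$. In each period, $\tilde S$ keeps its inherited value until the first instant at which $\hat S=S$. It equals $S$ for the rest of that period. Then $\tilde S$ is wrong only when $\hat S$ is wrong, and it switches at most once per period. At successive switches of $\tilde S$, the view $\hat S$ takes opposite values. So the number of switches exceeds the number of packets by at most one.

Consider the first $n$ cycles, each an up period followed by a down period. Let $nr$ be the expected number of up periods in which $\tilde S$ switches. The corresponding number for down periods is $nr+O(1)$. Let $nm_1$ and $nm_2$ be the expected numbers of up and down periods in which $\tilde S$ is wrong throughout. An up period inherits a correct view exactly when the preceding down period was wrong throughout. Hence $m_1+m_2+r=1+O(1/n)$.

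On average, $n(m_1+r)$ up periods inherit a wrong view. During such a period, the sender learns nothing except that the period continues. Given the history at its start, there is therefore a fixed $t\in[0,\infty]$ such that the switch occurs at age $t$ if $Z>t$, and does not occur otherwise. The conditional probability of no switch and the conditional mean error time form the point (2). By Jensen's inequality, the expected false negative time is at least

$$n(m_1+r)\,\Phi_Z\big(m_1/(m_1+r)\big).$$

The same argument applies to down periods.

By the law of large numbers, the end of cycle $n$ differs from $n/\nu$ by $o(n)$ in mean. The expected number of these cycles unfinished at time $n/\nu$ is also $o(n)$. Any limit point of $(m_1,m_2,r)$ therefore satisfies (3) and $R\ge2\nu r$.

*Attainability.* Take a feasible triple. If $r=0$, share time between the constant views 0 and 1 in proportions $m_1$ and $m_2$.

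If $r>0$, put $p_j=r/(m_j+r)$. In each period that inherits a wrong view, draw an independent waiting time, and report if the period outlasts it. For up periods, choose the law of the wait so that the mean of (2) is $(1-p_1,\Phi_Z(1-p_1))$. Do likewise for down periods, with $p_2$ and $\Phi_Y$.

The stationary fractions $x$ and $y$ of up and down periods that inherit a wrong view solve

$$xp_1=yp_2,\qquad y=1-x+xp_1.$$

The unique solution is $x=m_1+r$ and $y=m_2+r$. The rate is thus $2\nu r$, and the distortions are the left sides of (3). If the required means lie only in the closure of the convex hull, approximate them and use time sharing.

*The value $2\nu J$.* Convexity gives $\Phi_Z(p)\le\tau p$. The residual life condition says that $E[Z-t]^+\le\tau\Pr(Z>t)$, or equivalently $E\min(Z,t)\ge\tau\Pr(Z\le t)$. It forces $\Phi_Z(p)=\tau p$. The same holds for $Y$. With these linear functions, (3) reads $m_1\le\alpha$ and $m_2\le\beta$, and the least $r$ is $J$. ∎

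### Preliminaries for Lemmas 2 and 3

From now on $\lambda=1$, so $T=\ell$. The process $X$ is strong Markov with respect to $(\mathcal F_t)$. Conditioning on the last request gives its transition operator:

$$P_tq(x)=e^{-t}q\big([x-t]^+\big)+\int_0^te^{-s}q(T-s)\,ds,\qquad 0\le t\le T.\tag{10}$$

For $t\ge T$, the function $P_tq$ is constant and equals the stationary mean of $q(X)$.

Fix $c$ and set

$$u(x)=\int_0^xe^{-s}f(T-s)\,ds,\qquad \kappa=\kappa(c)=c-u(T).$$

Then $f(x)=\min\{1-e^{-x},\kappa+u(x)\}$. So $f$ is Lipschitz and nondecreasing, with $f(0)=0$ and $f(T)=c$. The function

$$1-e^{-x}-u(x)=\int_0^xe^{-s}\big(1-f(T-s)\big)\,ds\tag{11}$$

increases strictly from 0 to $\rho-u(T)\ge\kappa>0$. It therefore equals $\kappa$ at a unique $h\in(0,T]$. We have $f(x)=1-e^{-x}$ on $[0,h]$ and $f=\kappa+u$ on $[h,T]$.

Define $\phi=1$ on $(0,h]$ and $\phi=\kappa+u+u'$ on $(h,T]$. Thus $\phi=f+f'$ almost everywhere. Extend $f$ and $\phi$ by zero to $(-\infty,0]$. The function $\kappa+u+u'$ has derivative $-e^{-x}f'(T-x)\le0$ almost everywhere, and it equals $c$ at $T$. Hence

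$$\phi\ge c\ \text{ on }(0,T],\qquad \phi(y)\le f(x)+u'(x)\ \text{ for }h\le x<y\le T.\tag{12}$$

Let $q=c-\phi$ on $[0,T]$. The derivative of $e^{-s}f(T-s)$ is $-e^{-s}\phi(T-s)$ almost everywhere, so (10) gives

$$P_tq(x)=e^{-t}\big[f(T-t)-\phi(x-t)\big],\qquad t\ge0.\tag{13}$$

In particular, $q(X)$ has mean zero. By (12), expression (13) is nonpositive for $t<x$. It is nonnegative for $t\ge x$. Integration gives

$$\int_0^xP_tq(x)\,dt=u(x)-f(x).\tag{14}$$

### Proof of Lemma 2

In all three protocols the view is 1 only when the item is present, so $D_2=0$.

Exact reporting has $D_1=0$ and $R=2(1-\rho)$. Hence $M(c)=cR/2$.

Under positive leases, $X_t<h$ whenever the view is 0, and then $q(X_t)=c-S_t$. A lease starts in a state $x\ge h$. By (14), the expected integral of $q(X_t)$ over the lease is $-\kappa$. Since $q(X)$ has mean zero, $M(c)-\kappa R=0$.

Under negative leases, the view is 0 exactly during the leases. Each starts in state 0 and lasts $d\le T$. The expected integral of $c-S_t$ over a lease is $\int_0^d(c-1+e^{-t})\,dt=\mu(c)$. Hence $M(c)=\mu(c)R$. ∎

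### Proof of Lemma 3

We first reduce the bound to two deterministic inequalities. For $\delta>0$, call a measurable set $\Gamma\subset[0,\infty)$ *$\delta$-closed* if $t\in\Gamma$ and $t\ge\delta$ imply $t-\delta\in\Gamma$.

**Lemma 4.** *Let $k,\delta>0$, and let $\psi$ be a bounded measurable function on $[0,T]$ with stationary mean zero. Suppose that, for every $x\in[0,T]$,*

*(a) $\sum_{j=0}^nP_{j\delta}\psi(x)\ge c-1\{x>0\}$ for all $n\ge0$;*

*(b) $\int_\Gamma P_t\psi(x)\,dt-\int_{\Gamma'}P_t\psi(x)\,dt\le k$ for all $\delta$-closed sets $\Gamma,\Gamma'$.*

*Then every protocol satisfies $M(c)\le kR$.*

*Proof.* We may assume $R<\infty$. Fix $H$ and put $Q_s=\psi(X_s)1\{s\le H+T\}$. For a schedule $g$ and a time $\sigma$ in its domain, define

$$\Gamma_\sigma(g)=\{s\ge\sigma:\ g(s-j\delta)=1\text{ for all integers }j\ge0\text{ with }s-j\delta\ge\sigma\},$$

$$W_\sigma(g)=\int_{\Gamma_\sigma(g)}Q_s\,ds.$$

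The set $\Gamma_\sigma(g)-\sigma$ is $\delta$-closed.

If $g(t)=0$, let $n(t)\le\infty$ be the number of consecutive ones at the start of the sequence $g(t+\delta),g(t+2\delta),\dots$. Call the points $t+j\delta$ with $0\le j\le n(t)$ the *run* of $t$.

The runs of the zeros $t\ge\sigma$ partition $[\sigma,\infty)\setminus\Gamma_\sigma(g)$. Indeed, a point $s$ of that set belongs to the run of the latest zero among $s,s-\delta,\dots$, and to no other run. Therefore

$$\int_\sigma^\infty(1-g(t))\sum_{j=0}^{n(t)}Q_{t+j\delta}\,dt=\int_\sigma^\infty Q_s\,ds-W_\sigma(g).$$

Apply this to $g_m$ at the times $\sigma_m$ and $\min(\sigma_{m+1},H)$, subtract, and sum over $0\le m\le A(H)$. With $n(t)$ taken from the schedule in force at time $t$, we obtain the pathwise identity

$$\begin{aligned}\int_0^H(1-\hat S_t)\sum_{j=0}^{n(t)}Q_{t+j\delta}\,dt={}&\int_0^HQ_s\,ds+W_H(g_{A(H)})-W_0(g_0)\\&+\sum_{m=1}^{A(H)}\big[W_{\sigma_m}(g_{m-1})-W_{\sigma_m}(g_m)\big].\end{aligned}$$

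Now take expectations. Each $W$ is bounded and $EA(H)<\infty$, so the last sum can be treated term by term. The cutoff at $H+T$ does not affect the conditional expectations below, because $P_t\psi=0$ for $t\ge T$.

- On the left, $\hat S_t$ and $n(t)$ are determined by $\mathcal F_t$. By (a), the mean is at least $E\int_0^H(1-\hat S_t)(c-S_t)\,dt$.
- The first integral on the right has mean zero.
- Conditioning on $\mathcal F_H$ and on $\mathcal F_0$ bounds the means of the next two terms by $T\sup|\psi|$ each.
- Both $g_{m-1}$ and $g_m$ are determined by $\mathcal F_{\sigma_m}$. By the strong Markov property and (b), the $m$th bracket has conditional mean at most $k$ on $\{\sigma_m\le H\}$.

Hence

$$E\int_0^H(1-\hat S_t)(c-S_t)\,dt\le k\,EA(H)+2T\sup|\psi|.$$

Divide by $H$ and let $H\to\infty$. ∎

**The case $k=\mu(c)$.** Take $\delta=T$ and $\psi(x)=c-1\{x>T-d\}$. With $y=[x-T+d]^+\in[0,d]$, we have

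$$P_t\psi(x)=\begin{cases}-e^{-d},&t<y,\\ e^{-t}-e^{-d},&y\le t<d,\\ 0,&t\ge d.\end{cases}$$

So $\psi$ has mean zero. Every sum in (a) equals $\psi(x)$, which is at least $c-1\{x>0\}$. The difference in (b) is at most

$$\int_0^\infty|P_t\psi(x)|\,dt=ye^{-d}+\int_y^d(e^{-t}-e^{-d})\,dt.$$

This is convex in $y$. It equals $\mu(c)$ at $y=0$ and $c-\mu(c)$ at $y=d$. Since $\mu(c)\ge c/2$, condition (b) holds.

**The case $k=\kappa$.** Take $\delta=h$ and $\psi=q$. The hypothesis $\kappa\ge c/2$ means that $\kappa\ge u(T)$. Put

$$b=e^{-h},\qquad v_j=b^jf(T-jh),\qquad w_j=1+v_1+\dots+v_j .$$

Thus $v_0=c$, $w_0=1$, and $v_j=u'(jh)$ when $jh\le T$. Since $f$ is nondecreasing,

$$\int_{jh}^{(j+1)h}e^{-s}f(T-s)\,ds\le(1-b)v_j.$$

Together with $f(h)=1-b$ and $f=\kappa+u$ on $[h,T]$, this gives

$$f(jh)\le(1-b)w_{j-1}\quad(h\le jh\le T),\qquad c\le(1-b)\Big(1+\sum_{j\ge1}v_j\Big).\tag{15}$$

*Condition (a).* For $x=0$, the first term is $c$ and the others are nonnegative. Now let $nh<x\le(n+1)h$. By the signs in (13), the smallest partial sum is the one ending at $j=n$. For $1\le j\le n$, inequalities (12) and (15) give

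$$\phi\big(x-(n-j)h\big)\le f(jh)+v_j\le w_j-bw_{j-1}.$$

Also $\phi(x-nh)=1$. The resulting sum telescopes:

$$\sum_{j=0}^nb^j\phi(x-jh)\le b^n+\sum_{j=1}^nb^{n-j}(w_j-bw_{j-1})=w_n .$$

By (13), $\sum_{j=0}^nP_{jh}q(x)\ge(c+w_n-1)-w_n=c-1$, as required.

*Two estimates for condition (b).* For $0\le a\le h$, define

$$B(a)=\sum_{j\ge0}b^jf(T-a-jh),\qquad \Delta(a)=1-f(T-a)-B(a).$$

The function $B$ is nonincreasing and $\Delta$ is nondecreasing. We have $\int_0^he^{-a}B(a)\,da=u(T)$, so (11) gives

$$\int_0^he^{-a}\Delta(a)\,da=\kappa-u(T)\ge0 .$$

By monotonicity, $\Delta(h)\ge0$, and $\int_x^he^{-a}\Delta(a)\,da\ge0$ for every $x\in[0,h]$. Using (11) again, we get the first estimate:

$$\int_x^he^{-a}B(a)\,da\le\kappa+u(x)-f(x),\qquad 0\le x\le h.\tag{16}$$

Next we claim that $(2-b)B(h)\le1$. From $\Delta(h)\ge0$ we have $B(h)\le1-f(T-h)$. If $T\ge2h$, then $f(T-h)\ge1-b$, so $B(h)\le b$, and $(2-b)b\le1$. If $T<2h$, then $B(h)=f(T-h)$, so $B(h)\le1/2$. This proves the claim.

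Since $\sum_{j\ge1}v_j=bB(h)$, inequality (15) now gives the second estimate:

$$B(0)=c+bB(h)\le1-b+b(2-b)B(h)\le1.\tag{17}$$

*Condition (b).* Let $\Gamma$ be $h$-closed and put $I=\int_\Gamma P_tq(x)\,dt$. It suffices to show that

$$u(x)-f(x)\le I\le\kappa+u(x)-f(x).$$

The lower bound follows from (14) and the signs in (13).

For the upper bound, split $[0,\infty)$ into the sequences $a,a+h,a+2h,\dots$ with $0\le a<h$. The set $\Gamma$ meets each sequence in an initial segment. Along a sequence, the terms $P_{a+jh}q(x)$ are first nonpositive and then nonnegative. So the sum over any initial segment is at most the positive part of the full sum, which is

$$e^{-a}\Big[B(a)-\sum_{j\ge0}b^j\phi(x-a-jh)\Big].\tag{18}$$

If $a<x$, choose $n$ with $nh<x-a\le(n+1)h$. Since $\phi\ge c\ge f(h)=1-b$ on $(0,T]$,

$$\sum_{j\ge0}b^j\phi(x-a-jh)\ge(1-b)\sum_{j<n}b^j+b^n=1.$$

By (17), expression (18) is then nonpositive. If $a\ge x$, it equals $e^{-a}B(a)$. Therefore

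$$I\le\int_{\min(x,h)}^he^{-a}B(a)\,da.$$

For $x\ge h$, the right side is $0=\kappa+u(x)-f(x)$. For $x<h$, apply (16). This proves (b), and Lemma 4 completes the proof of Lemma 3. ∎
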